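# PASSWORDS IN MERGE ORDERS: THE COMPLEXITY OF RECOVERING A TOKENIZER FROM ITS COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A token-count interface cannot always reveal the boundaries of a BPE tokenizer. We show that it can also conceal the counts themselves. We construct $2^m+1$ priority orders of one set of $O(m)$ merges over three letters, all with the same vocabulary. One is a reference, and each of the others has the reference's count on every input that avoids a single secret word. Recovering the count function of an $n$-merge tokenizer therefore requires queries of total length $2^{\Omega(n)}$, even when its vocabulary and merges are known. We give a general recovery procedure that matches this bound, up to the constant in the exponent, when tokens have polynomial length and $O(n/\log n)$ rules merge a token with itself. We then show that complete information does not make recovery easy. Given a tokenizer and an input, deciding whether the count function determines that input's segmentation is coNP-complete. An automaton predicting counts on most inputs can be learned in polynomial time, but a BPE tokenizer doing so cannot unless NP = RP.

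## 1 INTRODUCTION

Some language-model services hide their tokenizer and report only how many tokens an input uses. This is enough to extract a byte-pair encoding (BPE) vocabulary (Debenedetti et al., 2024), and practitioners have used it to build offline token counters (Gupta, 2026; Land, 2026).

The TokenProbe paper (Anonymous, 2026) proves that counts need not determine boundaries. It proposes to certify an output when every tokenizer consistent with the queries agrees on it. In its family of 24 merge orders, four queries settle all held-out counts. This suggests that counts are the easy part of the problem. Can the count function of a general BPE tokenizer be recovered with polynomially many queries of polynomial length? And once it is known, can we tell which boundaries it determines?

Both answers are negative, the second assuming P ≠ NP. The first is unexpected, because BPE cannot hide a long token: every token is a concatenation of two shorter ones. Moreover, its whole behavior is determined by how it segments pairs of tokens. Our construction hides a computation instead. One cascade of merges checks a password from left to right without affecting the count. A second cascade carries the verdict back to the left end, where it changes the count by one. Truncating the input destroys either the verdict or the place where it is read.

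We prove three main results. First, a merge order can hide a password, which makes exact recovery, verification, and certification of counts exponentially expensive (Section 4). Second, a recovery procedure based on substring counts gives a matching upper bound for tokenizers with few self-merges (Section 5). Third, finding a tokenizer with given counts is NP-hard, and deciding what the counts identify is coNP-complete (Section 6). Table 1 collects the results.

**Table 1:** Recovery of an $n$-merge tokenizer with a fixed alphabet and tokens of polynomial length. Cost is total query length. The upper bound marked † assumes $O(n/\log n)$ self-merges.

| Access | Goal | Complexity | Source |
|---|---|---|---|
| Counts | Vocabulary | $O(n^2)$ queries | Prior work |
| Segments | All segmentations | $O(n^2)$ queries | Prior work (Lemma 1) |
| Counts | All counts | Cost $2^{\Theta(n)}$ † | Theorems 4 and 8 |
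| Counts and samples | Most counts, by an automaton | Polynomial time | Proposition 9 |
| Counts and samples | Most counts, by a BPE tokenizer | Hard unless NP = RP | Theorem 10 |
| The tokenizer itself | Decide if counts fix a segmentation | coNP-complete | Theorem 10 |

## 2 RELATED WORK

**Extraction and identifiability.** The closest work is Anonymous (2026). Its BPE lower bounds concern tokenizers with equal count functions, and its query bound is stated in terms of an enumerated candidate class. Its impossibility result for count recovery hides an arbitrarily long dictionary entry, which BPE does not allow. Our lower bound concerns different BPE count functions with one known vocabulary. Its observation that two overlapping merges can trade places without changing a count is the basic ingredient of both of our constructions.

**Structure and hardness of BPE.** BPE (Sennrich et al., 2016) respects restriction to token boundaries, and its outputs are recognized by a test on adjacent pairs (Berglund & van der Merwe, 2023; Vieira et al., 2025). Berglund et al. (2024) build automata for these outputs, and Nidhögg (2026) studies how far merge cascades propagate. Known hardness results concern choosing a tokenizer that compresses well (Kozma & Voderholzer, 2026; Whittington et al., 2024). To our knowledge, the complexity of the recovery problems studied here was not known.

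**Query learning.** Password lower bounds for automata go back to Moore (1956) and Angluin (1981). Our contribution is to realize one in BPE counts. Proposition 9 is a direct application of Beimel et al. (2000). The acyclicity problem in Section 6 is modeled on the polygraphs of Papadimitriou (1979), and the passage from consistency to learning follows Pitt & Valiant (1988).

## 3 QUERY MODEL AND BASIC STRUCTURE

A *merge list* $h$ over an alphabet $\Sigma$ is a sequence of $n$ distinct rules $(u_r,v_r)$. The nonempty strings $u_r,v_r$ are the rule's *operands*, and $u_rv_r$ is its *product*. Throughout, lists are *ordered*: no rule produces an operand of an earlier rule. Encoding starts from single letters and applies each rule in turn, from left to right. For ordered lists this is the usual rank-based encoder (Nidhögg, 2026, Lemma 1). We write $\prec$ for "earlier in the list." There is no pretokenization.

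Let $S_h(x)$ be the resulting token sequence and $C_h(x)$ its length. Put
$$V_h=\{t:C_h(t)=1\},\qquad L=\sum_{t\in V_h}|t|.$$
A *self-merge* is a rule $(u,u)$, and $\sigma$ denotes their number. Let $N_w(x)$ count the occurrences of $w$ in $x$.

A count query returns $C_h(x)$. Since one query can concatenate many tests, the *cost* of a procedure is the total length of its queries. Following Anonymous (2026), a transcript *certifies* an output if all candidate tokenizers consistent with it agree on that output.

**Lemma 1** (Locality; Berglund & van der Merwe, 2023, Lemma 2 and Corollary 2)**.**

*(a) If both ends of an occurrence of $w$ are token boundaries after $r$ rules, then its tokens at that time are those obtained by applying the same $r$ rules to $w$ alone.*

*(b) A sequence over $V_h$ is the encoding of its concatenation if and only if $S_h(tt')=(t,t')$ for all adjacent $t,t'$.*

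By (a), every token that arises during any encoding lies in $V_h$, so $V_h$ is the reachable vocabulary. Also, a rule that ever fires is the last rule to fire on its own product. Rules that fire therefore have distinct products in $V_h$.

To find $V_h$, start from $\Sigma$, query every concatenation of two known tokens, and keep those of count one, as in Debenedetti et al. (2024). This takes $|V_h|^2$ queries. If those queries returned segmentations, then by (b) they would determine all of $S_h$.

**Lemma 2** (Counts are path counts)**.** *From $h$ one can build, in polynomial time, an automaton with $2L+2$ states and exactly $C_h(x)$ accepting paths on each $x$. Hence equality of count functions is decidable in polynomial time. Two lists with the same vocabulary have equal count functions if they agree on all strings shorter than $4L+4$.*

*Proof.* Take a start state and states $(t,i)$, entered on reading the $i$th letter of $t\in V_h$. Allow transitions from the start to $(t,1)$, from $(t,i)$ to $(t,i+1)$, and from $(t,|t|)$ to $(t',1)$ when $S_h(tt')=(t,t')$. Accept at the states $(t,|t|)$. By Lemma 1(b), each nonempty input has one accepting path, which spells its encoding.

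Now take two copies, start in the first, and accept only in the second. Allow a path to change from the first copy to the second when it enters a state $(t,1)$. Accepting paths then correspond to tokens. Finally, a rational weighted automaton with $d$ states is zero exactly when it vanishes on strings shorter than $d$, and this can be tested in polynomial time (Schützenberger, 1961; Tzeng, 1992). Apply this to the difference of two count functions. □

**Reducing the alphabet.** We describe our constructions over a large alphabet $\Gamma$ and then encode them. Give each letter $\alpha$ a distinct codeword $\kappa(\alpha)$, consisting of $\#$ followed by $\lceil\log_2|\Gamma|\rceil$ bits, and extend $\kappa$ to strings. The list $h^\kappa$ begins with *prefix rules*, which build every codeword prefix by appending one bit, shortest prefixes first. It continues with the rules $(\kappa(u_r),\kappa(v_r))$.

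The prefix rules cut any $y\in\{\#,0,1\}^*$ into maximal runs $\kappa(x_1),\dots,\kappa(x_k)$ of codewords and some number $J$ of leftover tokens. For a function $f$ on $\Gamma^*$, define $f^\kappa(y)=J+\sum_i f(x_i)$.

**Lemma 3** (Three letters suffice; proof in Section A.1)**.**

*(a) The list $h^\kappa$ is ordered and has fewer than $n+4|\Gamma|$ rules. It satisfies $C_{h^\kappa}=(C_h)^\kappa$ and $S_{h^\kappa}(\kappa(x))=\kappa(S_h(x))$.*

*(b) Let $f$ be a positive integer on nonempty strings and one on letters. Given a list $g$ over $\{\#,0,1\}$, let $g'$ list, in the same order, the pairs $(u,v)$ for which $(\kappa(u),\kappa(v))$ is in $g$. If $C_g=f^\kappa$ on all substrings of $\kappa(x)$, then $S_g(\kappa(x))=\kappa(S_{g'}(x))$, and $C_{g'}=f$ on all nonempty substrings of $x$.*

## 4 QUERY COMPLEXITY: EQUAL COUNTS EXCEPT ON A PASSWORD

**Theorem 4** (A password in the merge order)**.** *For every $m\ge1$ there are a set of at most $93m$ rules over three letters, distinct words $w_s$ of equal length for $s\in\{0,1\}^m$, and orderings $h_\emptyset$ and $h_s$ of these rules such that*
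$$C_{h_s}(x)=C_{h_\emptyset}(x)-N_{w_s}(x)\qquad\text{for every }s\text{ and every string }x. \tag{1}$$
*All these lists have the same reachable vocabulary, no self-merges, and tokens of length $O(\log m)$. Over an alphabet of $5m+2$ letters, tokens of length at most seven suffice.*

**Letters.** Consider positions $-1,0,1,\dots,4m$. Each position has its own letter, except that position $4i-2$ has two letters, representing the values of the $i$th bit. The word $w_z$ runs through all positions and carries the bits $z$. We write $\star$ for the letter at position $-1$.

A *fragment* is a string whose letters have consecutive increasing positions. We write $[i,j]$ for a fragment with positions $i,\dots,j$, and $[i]$ for $[i,i]$. Rules written in this notation are included for every choice of bits.

For even $q$, a *block at $q$* is a fragment without $\star$ whose only even position is $q$. Let $\mathcal B_q$ be the set of these blocks. Likewise, let $\mathcal B_{q,q+2}$ be the set of fragments without $\star$ whose even positions are exactly $q$ and $q+2$.

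**Forward sweep.** There is one stage for each $p=1,3,\dots,4m-1$, in that order. It attaches $[p]$ to one of its neighbors.

- Its *left rules* are $([p-1],[p])$ and, for $p\ge3$, $([p-2,p-1],[p])$.
- Its *right rules* are $([p],[p+1])$.

In $h_s$, the first operand of a left rule is *live* if it is $[0]$, or if it has the form $[p-2,p-1]$ and occurs in $w_s$. In $h_\emptyset$, none is live. The stage lists the left rules with a non-live operand, then the right rules, then the left rules with a live operand.

**Backward sweep.** Next there is one stage for each $q=4m-2,4m-6,\dots,2$, in that order. It attaches the block at $q$ to one of its neighbors. Its rules are the following pairs $(u,v)$, restricted to those for which $uv$ is a fragment.

- Its *left rules* have $u\in\mathcal B_{q-2}$ and $v\in\mathcal B_q$.
- Its *right rules* have $u\in\mathcal B_q$ and $v\in\mathcal B_{q+2}\cup\mathcal B_{q+2,q+4}$.

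The operand $v$ of a right rule is *live* if $v\in\mathcal B_{q+2,q+4}$ or $v=[4m-1,4m]$. The stage lists the right rules with non-live $v$, then the left rules, then the right rules with live $v$. This sweep is the same in all the lists.

**Readout.** The final rules are $(\star,v)$ for $v\in\mathcal B_{0,2}$. Within each group of rules above, the order is arbitrary.

For $m=2$, writing letters by their positions, the encoding proceeds as follows.

| | Correct password | Second bit wrong |
|---|---|---|
| Forward sweep | ⋆ · 0 · 12 · 34 · 56 · 78 | ⋆ · 0 · 12 · 34 · 567 · 8 |
| Backward sweep | ⋆ · 012 · 3456 · 78 | ⋆ · 0 · 1234 · 5678 |
| Readout | ⋆012 · 3456 · 78 | ⋆ · 0 · 1234 · 5678 |

*Proof of Theorem 4.* Every operand is a letter or is produced only in earlier stages, so the lists are ordered. Every product is a fragment, so an input splits into maximal fragments that are encoded independently. Each occurrence of $w_s$ is one of them. It therefore suffices to prove (1) when $x$ is a fragment. Single letters are immediate, so assume $|x|\ge2$.

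*Step 1: the effect of a stage.* When forward stage $p$ begins, the letters at $p$ and $p+1$, if present, are unmerged. The token containing $p-1$, if present, is one of the first operands of the stage's left rules. Thus $[p]$ has an applicable rule with each neighbor it has, and it joins exactly one of them. If it has both neighbors, it joins the right one exactly when the left one is live. After the sweep, every token other than $\star$ is a block.

When backward stage $q$ begins, the blocks at $q-2$ and $q$, if present, are unmerged. The token containing $q+2$, if present, lies in $\mathcal B_{q+2}\cup\mathcal B_{q+2,q+4}$. Thus the block at $q$ joins exactly one neighbor if it has any. If it has both, it joins the left one exactly when the right one is live.

*Step 2: the sweeps do not reveal the order.* Suppose $x$ contains a position divisible by four. By Step 1, after both sweeps every token other than $\star$ contains exactly one such position. If $x$ contains no such position, it is a single block. In either case, the number of tokens before the readout is the same in all the lists. This proves (1) when $x$ does not contain $\star$.

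*Step 3: the backward sweep copies its first decision.* Let $x=[-1,j]$ with $j\ge0$. If the block at $q\ge6$ joins left, then the right neighbor at stage $q-4$ lies in $\mathcal B_{q-2,q}$ and is live. If it joins right, that neighbor is a block at $q-2\ne4m$ and is not live. Hence all backward stages acting on $x$ make the same decision. The readout fires exactly when there is such a stage and the decision is left.

*Step 4: proper prefixes do not reveal the order.* Suppose $j<4m$, and let $e$ be the last even position of $x$. If $e\equiv2\pmod4$, the block at $e$ has no right neighbor and joins left, so the readout fires. If $e\equiv0\pmod4$, then either $e=0$ or the block at $e$ is a non-live right neighbor, so the readout does not fire. Neither case depends on the list.

*Step 5: complete words.* Let $x=w_z$. Under $h_s$, induction on $p$ shows that $[p]$ joins right exactly when $w_z$ and $w_s$ agree at all positions before $p$. Indeed, $[1]$ joins right, and $[p+2]$ joins right exactly when $[p]$ did and the resulting token $[p,p+1]$ occurs in $w_s$. The last block is therefore $[4m-1,4m]$ exactly when $z=s$. Under $h_\emptyset$, it is always $[4m]$.

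By Step 3, the readout fires on $w_z$ only under $h_z$. The count is $m+1$ in that case and $m+2$ otherwise. This proves (1). A string containing a word $w_z$ has count at least two in every list, so the vocabularies coincide.

*Step 6: size.* Each bit contributes at most $4+5$ forward rules. A backward stage has at most $16+16+32$ rules, counting two choices for each end, two for the split, and two for each bit. The last 32 are absent when $q=4m-2$. With the four readout rules, the total is at most $73m-28$. The longest products are $[q-1,q+5]$, of length seven.

Lemma 3(a) adds fewer than $20m+8$ rules and no self-merge. It preserves (1), with $\kappa(w_s)$ in place of $w_s$, because $N_{\kappa(w)}(y)=\sum_iN_w(x_i)$. □

**Corollary 5** (Exponential cost of recovery and certification)**.** *Consider a randomized adaptive procedure that knows this family and has cost at most $B$. Let $s$ be uniform.*

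*(a) Against $h_s$, it outputs the function $C_{h_s}$ with probability at most $(B+1)2^{-m}$.*

*(b) It distinguishes $h_s$ from $h_\emptyset$ with advantage at most $B2^{-m}$.*

*(c) Against $h_\emptyset$, its transcript certifies the counts of at most $B$ of the $2^m$ words $w_z$.*

*Proof.* Fix the random choices and run the procedure against $h_\emptyset$. Let $Z$ be the set of $z$ for which $w_z$ occurs in a query. At most one such word starts at each position, so $|Z|\le B$. If $s\notin Z$, then by (1) the run against $h_s$ is identical, which gives (b). The common output is correct for at most one such $s$, which gives (a). For $z\notin Z$, both $h_\emptyset$ and $h_z$ fit the transcript and disagree on $w_z$, which gives (c). □

Exact recovery with success probability $1/2$ thus has worst-case cost at least $2^{\lfloor n/93\rfloor-1}-1$. Fewer than 12,000 merges hide a 128-bit password. They can be appended to any list in which three letters are unused. An exponential bound also holds for approximating all counts within any constant factor, and for lists produced by BPE training (Section A.2).

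## 5 RECOVERY BY SUBSTRING EXPANSION

Anonymous (2026) writes the count of its two-rule example as $|x|-N_{ab}(x)-N_{bc}(x)+N_{abc}(x)$. By induction on length, every count function has a unique expansion of this kind:
$$C_h(x)=\sum_{w\ne\epsilon}\widehat C(w)\,N_w(x). \tag{2}$$
Letters have coefficient one. For letters $a,b$ and any string $w$, inclusion–exclusion gives
$$\widehat C(awb)=C_h(awb)-C_h(aw)-C_h(wb)+C_h(w). \tag{3}$$

Call $w$ *active* if $\widehat C(w)\ne0$. Four queries compute any coefficient, so the difficulty lies in locating the active words. The next two lemmas show that they can be grown from the vocabulary, and bound their number.

**Lemma 6** (Active words extend active words)**.** *Every active word outside $V_h$ has the form $\alpha y\beta$, where $y$ is a shorter active word, $\alpha$ is a proper prefix of a token, and $\beta$ is a proper suffix of a token. One of $\alpha,\beta$ may be empty.*

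*Proof.* Write the word as $x=tzt'$, where $t$ and $t'$ are its first and last tokens. If $C_h(x)=k$, Lemma 1(a) gives
$$C_h(tzt')-C_h(tz)-C_h(zt')+C_h(z)=k-2(k-1)+(k-2)=0.$$
By (2), the left side is the sum of $\widehat C(y)$ over occurrences $y$ that start in $t$ and end in $t'$. The whole word contributes a nonzero term, so some other occurrence does too. □

**Lemma 7** (Form of active words)**.** *Every active word has the form*
$$u_1^{i_1}\cdots u_n^{i_n}\;t\;v_n^{j_n}\cdots v_1^{j_1}, \tag{4}$$
*where $t\in V_h$, each $j_r\in\{0,1\}$, and $i_r\in\{0,1\}$ unless rule $r$ is a self-merge. Hence the number $M_N$ of active words of length at most $N$ is at most $|V_h|\,4^n(N+1)^\sigma$.*

*Proof.* Call an occurrence *$r$-aligned* if both its ends are token boundaries after $r$ rules. Let $A_r^w(x)$ count the $r$-aligned occurrences of $w$ in $x$. Then $A_0^w=N_w$, and Lemma 1(a) gives $C_h=\sum_{t\in V_h}A_n^t$.

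Fix $w$ and $r$, write $(u,v)=(u_r,v_r)$, and consider an $(r-1)$-aligned occurrence of $w$. Its tokens are determined by $w$. Let $k$ be the number of consecutive tokens $u$ immediately before it, capped at one if $u\ne v$. Let $\eta\in\{0,1\}$ indicate whether the next token is $v$. These data determine whether rule $r$ removes either end of the occurrence. For a self-merge, they do so by determining the parities of the relevant runs of $u$.

The indicator that the occurrence stays aligned is thus a function of $(k,\eta)$. By taking differences, write it as $\sum_{i\le k,\,j\le\eta}c_{ij}$, with coefficients depending only on $h$, $w$, and $r$.

Occurrences with $k\ge i$ and $\eta\ge j$ correspond to the $(r-1)$-aligned occurrences of $u^iwv^j$ whose tokens are $i$ copies of $u$, the tokens of $w$, and $j$ copies of $v$. By Lemma 1(a), either all $(r-1)$-aligned occurrences of $u^iwv^j$, in all inputs, have these tokens, or none does. Thus $A_r^w$ is a linear combination of the functions $A_{r-1}^{u^iwv^j}$, with finitely many nonzero terms on each input.

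Descending from $r=n$ to $r=1$ expresses $C_h$ through the functions $N_w$ with $w$ as in (4). Uniqueness of (2) finishes the proof. □

> **Algorithm 1: Recovery by substring expansion.**
>
> 1. **Input:** a count oracle and a length cap $N\ge1$.
> 2. Find $V_h$ as in Section 3, and place its words in a queue.
> 3. Remove a word $y$. If $|y|\le N$ and $y$ has not been examined, compute $\widehat C(y)$. If this is nonzero, enqueue every $\alpha y\beta$ with $\alpha,\beta$ as in Lemma 6. Repeat until the queue is empty.
> 4. **Return:** the nonzero coefficients found.

**Theorem 8** (Exact recovery)**.** *Algorithm 1 recovers $C_h$ on all strings of length at most $N$, using $O(L^2M_N)$ queries and time polynomial in $L$, $N$, and $M_N$. With $N=4L+4$, chosen after step 2, its transcript certifies $C_h$ on every string among all ordered lists, at cost*
$$O\!\left(4^n(4L+5)^{\sigma+4}\right).$$

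*Proof.* By Lemma 6 and induction on length, every active word of length at most $N$ is found. Equation (2) then gives the counts. There are at most $L$ choices for each of $\alpha$ and $\beta$, and $|V_h|\le L$. This gives the query and time bounds.

Any list consistent with the transcript produces the same run, so it has the same vocabulary and the same counts up to length $N$. For $N=4L+4$, Lemma 2 shows that it has the same count function. Each query then has length $O(L)$, and Lemma 7 bounds $M_N$. □

Together with Corollary 5, this shows that **the worst-case cost of exact count recovery is $2^{\Theta(n)}$** when $L$ is polynomial in $n$ and $\sigma=O(n/\log n)$. For comparison, GPT-2 has 244 effective self-merges among its 50,000 rules (Nidhögg, 2026).

If rare errors are acceptable, known learning results give a much lower cost.

**Proposition 9** (Prediction without certificates)**.** *Given count queries and samples from any distribution $\mathcal D$, one can output, with probability at least $1-\delta$, a weighted automaton that equals $C_h$ with probability at least $1-\varepsilon$ under $\mathcal D$. The time is polynomial in $L$, $1/\varepsilon$, $\log(1/\delta)$, and the length of the longest sample.*

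*Proof.* Beimel et al. (2000) learn any function computed by a $d$-state rational weighted automaton from value queries and at most $d+1$ equivalence queries. Their time is polynomial in $d$, $|\Sigma|$, and the longest counterexample. Take $d=2L+2$ by Lemma 2. As in Angluin (1987), replace each equivalence query by a test on $\lceil\varepsilon^{-1}\ln((d+1)/\delta)\rceil$ fresh samples. A hypothesis with error above $\varepsilon$ passes with probability at most $\delta/(d+1)$. □

Prediction and certification are therefore exponentially far apart. Under the uniform distribution on the words $w_z$, with target $h_\emptyset$, certifying even half of the counts costs at least $2^{m-1}$.

## 6 COMPUTATIONAL COMPLEXITY: KNOWN COUNTS, UNKNOWN TOKENIZER

Say that counts *identify* $S_h(x)$ if $S_g(x)=S_h(x)$ for every ordered list $g$ with $C_g=C_h$. We place no restriction on the size or the rules of $g$.

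**Theorem 10** (Hardness of identification and reconstruction)**.** *The following hold over three letters.*

*(a) Given $h$ and $x$, deciding whether counts identify $S_h(x)$ is coNP-complete.*

*(b) Unless NP = RP, no randomized polynomial-time algorithm, given $V_h$, a finite set $W$ of strings, and a count oracle for $h$, outputs with probability at least $1/2$ an ordered list that agrees with $C_h$ on $W$.*

Taking $\mathcal D$ uniform on $W$ and $\varepsilon<1/|W|$, part (b) shows that the automaton in Proposition 9 cannot be replaced by a BPE tokenizer unless NP = RP.

**An acyclicity problem.** An *instance* consists of two loopless digraphs $G_1,G_2$ on a vertex set $I$. A *solution* is a pair $(P,Q)$ with $P\cup Q=I$ such that the induced graphs $G_1[P]$ and $G_2[Q]$ are acyclic.

Given a CNF formula with at least two literals per clause, let $I$ be its literal occurrences. Put a directed cycle through each clause in $G_1$, and a two-cycle between each complementary pair of occurrences in $G_2$. A satisfying assignment gives a solution, with $Q$ the true occurrences and $P$ the false ones. Conversely, in any solution $Q$ meets every clause and contains no complementary pair, so it yields a satisfying assignment.

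**The rules.** Each $i\in I$ has letters $a_i,b_i,c_i,d_i,e_i$. Omitting the index, it has four *pair rules*
$$(a,b),\ (b,c),\ (c,d),\ (d,e),$$
and eight *closing rules*, in this order:
$$(bc,d),\ (b,cd),\ (ab,cd),\ (a,bcd),\ (bc,de),\ (bcd,e),\ (abcd,e),\ (a,bcde).$$
Each arc $i\to j$ has two private letters $y,z$, a word $X$, three rules, and a test word.

| Arc in | $X$ | Build | Contact | Guard | Test word |
|---|---|---|---|---|---|
| $G_1$ | $a_ib_iz$ | $(a_ib_i,z)$ | $(X,b_j)$ | $(y,X)$ | $yXb_jc_j$ |
| $G_2$ | $zd_ie_i$ | $(z,d_ie_i)$ | $(d_j,X)$ | $(X,y)$ | $c_jd_jXy$ |

The two rows are mirror images, so we argue only for $G_1$.

Given a solution, order the pair, build, and contact rules so that
$$(b_i,c_i)\prec(a_i,b_i)\iff i\in P,\qquad (c_i,d_i)\prec(d_i,e_i)\iff i\in Q, \tag{5}$$
and so that each arc $i\to j$ of $G_1$ satisfies
$$(a_i,b_i)\prec\text{build}\prec\text{contact}\prec(b_j,c_j), \tag{6}$$
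with the mirror condition for $G_2$.

Such an order exists. For $i\notin P$, these constraints give $(a_i,b_i)$ no predecessor and $(b_i,c_i)$ no successor, and similarly for $i\notin Q$. A cycle of constraints would therefore follow a cycle of $G_1[P]$ or $G_2[Q]$. Append all guard rules and then all closing rules. The result is an ordered list $h_{P,Q}$.

Let $W_0$ be the set of nonempty substrings of the test words and of the words $a_ib_ic_id_ie_i$.

**Lemma 11** (The counts encode the instance)**.** *There is a function $F$, computable in polynomial time from the instance alone, with the following properties.*

*(a) Every solution $(P,Q)$ satisfies $C_{h_{P,Q}}=F$.*

*(b) Every ordered list $g$ that agrees with $F$ on $W_0$ contains all pair rules, and the sets defined from $g$ by (5) form a solution.*

*In both cases, $a_ib_ic_i$ is encoded as $(a_i,b_ic_i)$ exactly when $i\in P$.*

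*Proof.* Define $F$ by cutting the input into pieces. First mark every occurrence of every word $X$. These occurrences are disjoint. Extend each one by its contact letter if that letter is adjacent on the required side. Otherwise, extend it by its guard letter if that letter is adjacent on the required side. Cut the remaining input into single letters $y,z$ and maximal substrings of the words $a_ib_ic_id_ie_i$. Each piece contributes one to $F$, except that pieces $a_ib_ic_i$ and $c_id_ie_i$ contribute two.

*(a)* Consider an occurrence of $X=a_ib_iz$. Until its build rule, the only rule that can touch its letters is $(a_i,b_i)$. The other early rules with operand $b_i$ need $c_i$ on its right or a letter $z$ on its left. So the occurrence becomes a token.

If $b_j$ follows it, the contact rule fires, because the competing guard rule, pair rule $(b_j,c_j)$, and closing rules all come later. Otherwise, the guard rule fires if $y$ precedes it. The resulting token is never merged again. Only pair and closing rules act on the remaining input, so each remaining piece is encoded independently.

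It remains to check the substrings of $abcde$. Those of length at most two have count one, while $abc$ and $cde$ have count two. On the others, the pair rules leave one of the following states.

| Piece | Possible states after the pair rules |
|---|---|
| $bcd$ | $(bc,d)$, $(b,cd)$ |
| $abcd$ | $(ab,cd)$, $(a,bc,d)$ |
| $bcde$ | $(bc,de)$, $(b,cd,e)$ |
| $abcde$ | $(ab,cd,e)$, $(a,bc,de)$, $(ab,c,de)$ |

The closing rules reduce each state to one token, except $(ab,c,de)$. That state requires both $(a,b)\prec(b,c)$ and $(d,e)\prec(c,d)$, which $P\cup Q=I$ excludes.

*(b)* By Lemma 1(a), every token that arises when $g$ encodes a word of $W_0$ has $F$-value one. The pair rules are in $g$ because their products have count one.

The word $abcde$ has count one, so its letter $c$ is eventually merged. Since $F(abc)=F(cde)=2$, the first merge involving $c$ is $(b,c)$ or $(c,d)$. If $(a,b)\prec(b,c)$, then $b$ is no longer a single token when $(b,c)$ is reached, so that merge cannot occur. The same holds on the right. Hence every $i$ lies in $P\cup Q$.

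Now consider a test word $yXb_jc_j$, whose $F$-value is three. Apart from letters, its substrings of $F$-value one are
$$a_ib_i,\quad X,\quad yX,\quad Xb_j,\quad b_jc_j.$$
Each has exactly one split into two strings of $F$-value one. Thus $g$ contains the corresponding five rules, and no other rule can fire on the test word. Because $g$ is ordered, $(a_i,b_i)$ precedes the build rule, which precedes the contact and guard rules.

If $(b_j,c_j)$ preceded the contact rule, the encoding would be $(yX,b_jc_j)$, of count two. So (6) holds in $g$. A cycle in $G_1[P]$ would now give, by (5) and (6), a cycle in the order of $g$. Hence $(P,Q)$ is a solution.

The last assertion follows from (5) and $F(a_ib_ic_i)=2$. □

*Proof of Theorem 10.* For (b), form the instance of a 3-CNF formula. Let $W$ contain all substrings of the words $\kappa(w)$ with $w\in W_0$. The strings with $F^\kappa$-value one are the letters, the codeword prefixes, and the encoded products of the rules above. Supply these as the vocabulary, answer queries with $F^\kappa$, and run the algorithm for its polynomial time bound.

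If the formula is satisfiable, Lemmas 3(a) and 11(a) show that these answers come from an ordered list. A successful output then gives a satisfying assignment by Lemmas 3(b) and 11(b). We accept only after checking that assignment, which places 3-SAT in RP.

For (a), a witness of non-identification is a list $g$ with $C_g=C_h$ and $S_g(x)\ne S_h(x)$. After deleting rules that never fire, its products are distinct members of $V_g=V_h$. It therefore has polynomial size, and Lemma 2 verifies it in polynomial time. So the problem is in coNP.

For hardness, take a 3-CNF formula $\varphi$ and add a new variable $\xi$ to every clause. Form the instance, with one extra vertex $0$ representing an occurrence of $\neg\xi$ that belongs to no clause. Let $Q_0$ be the positive occurrences of $\xi$, and let $P_0=I\setminus Q_0$. This is a solution with $0\in P_0$.

A solution with $0\notin P$ exists exactly when $\varphi$ is satisfiable. Indeed, $0\in Q$ excludes the positive occurrences of $\xi$ from $Q$, so $Q$ must meet every original clause. Conversely, extend a satisfying assignment of $\varphi$ by setting $\xi$ to false.

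Take $h=(h_{P_0,Q_0})^\kappa$ and $x=\kappa(a_0b_0c_0)$. By Lemmas 3 and 11, some list has the counts of $h$ and segments $x$ differently exactly when some solution has $0\notin P$. Thus counts identify $S_h(x)$ exactly when $\varphi$ is unsatisfiable. □

## 7 DISCUSSION AND CONCLUSION

Ambiguous boundaries are only one obstacle to recovering a tokenizer from counts. The counts themselves can be exponentially expensive to recover or certify, and deciding what they identify is coNP-complete. Efficient count prediction remains possible with an uncertified automaton.

These are worst-case results for BPE without pretokenization, and they do not show that any deployed tokenizer is hard to recover. The password also needs rules that merge previously merged tokens. When all operands are letters, as in the TokenProbe experiments, queries of length four suffice (Section A.3). Two questions remain open: the least token length that permits a password, and the exact cost when self-merges are unrestricted. For polynomial $L$, our bounds place the latter between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

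## A ADDITIONAL PROOFS AND EXTENSIONS

### A.1 Proof of Lemma 3

*(a)* There are fewer than $2^{\lceil\log_2|\Gamma|\rceil+1}\le4|\Gamma|$ prefix rules. Every producer precedes the rules that use its product, so the list is ordered. After the prefix rules, every occurrence of a codeword is a token. The leftover tokens are bits and proper codeword prefixes, which no later rule uses. On each run of codewords, the remaining rules copy $h$.

*(b)* The list $g'$ is ordered because $g$ is. Every token that arises when $g$ encodes $\kappa(x)$ has $f^\kappa$-value one. It is therefore a bit, a proper codeword prefix, or a concatenation of codewords.

Consider a merge whose product meets two codewords. The product must be a concatenation of codewords. If its left operand were a proper codeword prefix, its right operand would begin with a bit and contain $\#$, which is impossible. So both operands are concatenations of codewords, and the rule corresponds to a rule of $g'$.

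Each codeword thus evolves as it does alone until it becomes one token. It does become one token, since its count is one. Because $g$ is ordered, this happens before any rule uses that codeword as an operand. By induction along $g'$, each rule $(\kappa(u),\kappa(v))$ fires exactly where $(u,v)$ fires on $x$. This proves the first claim. The hypothesis passes to substrings of $x$, which gives the second. □

### A.2 Approximate Counts and Trained Lists

**Constant-factor approximation.** In the large-alphabet construction of Theorem 4, append the rules $(\star,\star^kv)$ for $v\in\mathcal B_{0,2}$ and $k=1,\dots,K-1$, in increasing order of $k$. They act only where the readout has fired. Thus $h_s$ and $h_\emptyset$ still have equal counts on every string that avoids $w_s$.

On $\star^{K-1}w_s$, the list $h_s$ has count $m+1$, and every other list in the family has count $K+m+1$. For $K=\lceil\rho^2(m+1)\rceil$, no estimate is within a factor $\rho$ of both values. The proof of Corollary 5(a) therefore applies to estimating all counts within a factor $\rho$. There are $O(\rho^2m)$ rules, and Lemma 3(a) again reduces the alphabet to three letters.

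**Training.** In our constructions, some tokens have several listed splits, of which only one ever fires. Delete the rules that never fire, and renumber the rest as $1,\dots,n$. This changes neither the vocabulary nor any encoding.

Form a corpus with $L^{n-r}$ separate copies of the word $u_rv_r$ for each $r$. After the first $r-1$ rules, the earlier words are single tokens and word $r$ is $(u_r,v_r)$. All later words together contain at most
$$(L-1)\sum_{r'>r}L^{n-r'}<L^{n-r}$$
adjacent pairs. So $(u_r,v_r)$ is the unique most frequent pair, and BPE training returns the list. The word frequencies in this corpus are exponentially large.

### A.3 Rules with Single-Letter Operands

**Proposition 12.** *Among lists whose operands are all letters, the counts of strings of length at most four determine the count function.*

*Proof.* Call an adjacent pair of letters in the input an *edge* if it is a rule. Counts of length two reveal the edges. Each maximal run of $k$ consecutive edges is encoded independently, by greedy matching with edges ordered by rank and then by position.

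Let $p_1<\dots<p_t$ be the positions of the edges that precede all their neighbors in this order. Put $p_0=-1$ and $p_{t+1}=k+2$. These local minima are selected, and selected edges alternate along each increasing stretch leading away from them. A local maximum is selected exactly when none of its neighbors is. Checking the parities of the two stretches between consecutive minima shows that the number of merges is
$$\sum_{i=0}^{t}\left\lfloor\frac{p_{i+1}-p_i}{2}\right\rfloor-1.$$

Omitting a minimum at position $1$ or $k$ leaves this expression unchanged, because it joins a gap of length two to the adjacent gap. So only interior minima matter. An interior edge is a local minimum exactly when the four-letter window centered on it has count three. □

In particular, the ten count classes found by Anonymous (2026) on strings of length at most five are count classes on all strings.
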